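# The Shape of Stable Cutoffs under Coarse Priorities

Claude

*Autonomous unpublished manuscript*

## Abstract

When priorities are coarse, stable school assignments need not form a lattice, and a recent method for maximizing match quality searches over vectors of admission cutoffs. We ask what shape the searched set has. Call a vector clearing if it supports a stable assignment once ties at the cutoffs may be resolved freely. In every finite school choice problem, the clearing vectors form a contractible set, and so do the ex ante stable lotteries. The clearing vectors in an integer box also form a contractible set whenever the lowest or the highest corner of the box is clearing. Contractibility survives when the cutoff of one school is ignored, but can fail when two are. The sets that arise as the clearing cutoffs of a subset of schools are exactly the nonempty connected finite unions of integer boxes. The ex ante stable lotteries that maximize match quality can be homeomorphic to any nonempty compact polyhedron, even without priorities.

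## 1 Introduction

Much of the theory of stable matching rests on one structural fact: with strict preferences and priorities, stable assignments form a lattice. School districts, however, use a few large priority classes. The lattice then disappears, and even deciding whether a given student attends a given school in some stable assignment is NP-hard (Manlove et al., 2002).

Abdulkadiroğlu, Dur, and Grigoryan (2024), henceforth ADG, organize this set by cutoffs. To each vector $r$ of cutoffs they attach a set $\bar{\mathscr A}_r$ of stable assignments, over which match quality can be maximized by a minimum-cost flow. Their exact algorithm searches a grid of vectors. Their random-search algorithm starts at one vector and moves downward. Only the **clearing** vectors, those with $\bar{\mathscr A}_r\neq\emptyset$, matter for either algorithm.

We ask how the clearing vectors are arranged. Mark them on the grid, and fill in every edge, square, and higher-dimensional unit cube whose corners are all marked. Can the resulting figure have several pieces? Can it contain a loop around a hole, or enclose a cavity? The hardness results suggest that anything can happen.

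Our main result is that none of these can happen. For all preferences, priorities, and capacities, the figure is **contractible**: it can be shrunk to a point within itself. The same holds for the part of the figure below any integer clearing vector, for the part above it, and for the set of ex ante stable lotteries.

We draw three consequences. Any two comparable integer clearing vectors are joined by a monotone path that changes one cutoff by one class at a time. The numbers of marked points, edges, squares, and so on satisfy an exact identity. Finally, there is a continuous and anonymous way to merge several ex ante stable lotteries into one that respects unanimity, although averaging them may destroy stability.

We then determine the limits of this structure. Ignoring the cutoff of one school preserves contractibility. Once two are ignored, any connected union of integer boxes can appear, apart from two coordinates that stay constant. Optimization destroys the structure entirely: the match quality optimal lotteries can have the topology of any compact polyhedron.

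Section 2 discusses earlier work, and Section 3 sets out the model. Section 4 presents the main result, Section 5 its limits, and Section 6 some open questions. Proofs and an example are collected in the Appendix.

## 2 Related Literature

The closest work is ADG, from which we take the model, the admissible schools, and the sets $\bar{\mathscr A}_r$. They bound the stable cutoffs from above and below. They leave for future research the complexity of the set of stable cutoffs that their simulations suggest. Cutoff descriptions of stability also appear in Abdulkadiroğlu et al. (2015) and Azevedo and Leshno (2016).

For strict priorities the structure is well understood. Market-clearing cutoffs form a lattice (Azevedo and Leshno, 2016), and stable matchings are linked by rotations (Irving and Leather, 1986). The lotteries we study were introduced in that setting by Roth et al. (1993). They form a lattice (Chen et al., 2020), and they are a union of polytopes described by rotations (Neme and Oviedo, 2020). Sandholtz and Tai (2026) study how they vary with the population. Our contribution concerns ties, where these descriptions are unavailable.

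For weak priorities, Kesten and Ünver (2015) introduce ex ante stability, and Aziz and Klaus (2019) compare it with other notions. The nearest structural results we know are two. Manlove et al. (2002) show that the sizes of weakly stable marriages form an interval. Erdil and Ergin (2008) show that a stable assignment that is Pareto dominated by another admits a stable improvement cycle. We know of no earlier result on the homotopy type of the clearing vectors or of the ex ante stable lotteries under ties.

Our proof borrows several ideas. Testing market clearing by Hall's condition goes back to Demange et al. (1986); see also Mishra and Talman (2010). Lyapunov arguments for price adjustment under substitutability are due to Arrow et al. (1959) and, for indivisible goods, Ausubel (2006). Gowda and Sznajder (1999) derive connectedness of solution sets from small perturbations of the equations. The auction arguments rely on a lattice of equilibrium prices or on a convex potential, and our setting has neither. Our converse results are in the spirit of Mas-Colell (1977) and Blair (1984).

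## 3 The Problem

There is a finite set $S$ of students and a set $C$ of $m$ schools. School $c$ has an integer capacity $\kappa_c\ge1$. We write $\kappa(D)=\sum_{c\in D}\kappa_c$ and assume $\kappa(C)\ge|S|$. Student $s$ has a strict preference $P_s$ over $C$ and a priority $\rho_{sc}\in\{1,\dots,K\}$ at each school, with smaller numbers being better. An outside option is a school with more than $|S|$ seats. The match quality of a pair is $q(s,c)\in\mathbb R$.

A **lottery** is a matrix $x\in\mathbb R_+^{S\times C}$ with $\sum_c x_{sc}=1$ and $\sum_s x_{sc}\le\kappa_c$. An **assignment** is a lottery with entries in $\{0,1\}$. School $c$ is **full** if $\sum_s x_{sc}=\kappa_c$. Student $s$ **desires** $c$ if $x_{sc'}>0$ for some $c'$ with $c\,P_s\,c'$.

A lottery is **ex ante stable** if, whenever $s$ desires $c$, school $c$ is full and $\rho_{s'c}\le\rho_{sc}$ for every $s'$ with $x_{s'c}>0$. For assignments this is ordinary **stability**. Let $X$ be the set of ex ante stable lotteries.

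For $r\in[0,K+1]^C$, the **admissible** schools of student $s$ are

$$C_s(r)=\{c:\ \rho_{sc}\le r_c,\ \text{ and }\ \rho_{sc'}\ge r_{c'}\ \text{ whenever }c'\,P_s\,c\}.$$

Let $\bar{\mathscr A}_r$ be the set of assignments in which every student attends an admissible school and every school with $r_c<K+1$ is full. These are ADG's definitions, except that we allow $r$ to be real. Let

$$B=\{r\in[0,K+1]^C:\ \bar{\mathscr A}_r\ne\emptyset\}$$

be the set of **clearing vectors**, and let $Q_r$ be the convex hull of $\bar{\mathscr A}_r$.

An **integer box** is a set $[p,p']=\{r:p\le r\le p'\}$, where $p\le p'$ are integer vectors. It is a **unit cube** if each side has length zero or one. A **compact polyhedron** is a finite union of polytopes.

Each lottery determines two integer vectors:

$$\ell_c(x)=\begin{cases}\max\{\rho_{sc}:x_{sc}>0\}&\text{if $c$ is full,}\\K+1&\text{otherwise,}\end{cases}\qquad u_c(x)=\min\big(\{\rho_{sc}:s\text{ desires }c\}\cup\{K+1\}\big).$$

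For an assignment $\mu$, the vector $\ell(\mu)$ is ADG's cutoff profile.

**Observation 1.** *A lottery $x$ is ex ante stable if and only if $\ell(x)\le u(x)$. It lies in $Q_r$ if and only if $\ell(x)\le r\le u(x)$. Hence*

$$B=\bigcup_{\mu\text{ stable}}[\ell(\mu),u(\mu)]\qquad\text{and}\qquad X=\bigcup_{r\in B}Q_r.$$

In words, a clearing vector sets each cutoff between the worst priority the school admits and the best priority it turns away. Example 1 in Appendix C shows that $B$ need not be a lattice or convex.

## 4 The Set of Clearing Vectors

### 4.1 Recovering the Set from the Grid

We first show that $B$ is the figure described in the introduction.

**Proposition 1.** *If all corners of a box are clearing, then every point of the box is clearing. In particular, $B$ is the union of the unit cubes whose corners are all clearing, and each line parallel to an axis meets $B$ in a possibly empty interval.*

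A vector fails to clear when some set $D$ of schools cannot find enough students. Lowering the cutoffs in $D$ and raising the others cannot reduce this shortage. A failure inside a box therefore persists at one of its corners.

### 4.2 Contractibility

A nonempty set is contractible if its identity map is homotopic to a constant map. The next proposition is our main result.

**Proposition 2.** *Fix any problem, and let $I=[p,p']\subseteq[0,K+1]^C$ be an integer box. Suppose that at least one of the following holds:*

1. *$I=[0,K+1]^C$;*
2. *$p'$ is clearing;*
3. *$p$ is clearing.*

*Then $B\cap I$ and $\bigcup_{r\in I}Q_r$ are contractible. In particular, $B$ and $X$ are contractible.*

The proof adjusts cutoffs continuously. At each vector, consider the sets of schools with the largest shortage of students. We raise the cutoff of a school that belongs to all of these sets and lower the cutoff of a school that belongs to none. After a small perturbation, any such movement strictly reduces the largest shortage.

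The process could get stuck only if every school that ought to move were already at the boundary of $I$. Shortage is supermodular, so the schools whose cutoffs ought to rise form one of the worst sets. If all of them were at $p'$, then $p'$ would have a shortage as well. This rules out getting stuck in the second case, and the other two are similar. The process thus carries the whole box into a small neighborhood of $B\cap I$, without carrying any point of $B\cap I$ out of that neighborhood.

### 4.3 Implications

The first implication is what remains of rotations.

**Corollary 1.** *Let $r\le r'$ be integer clearing vectors. There are clearing vectors $r=r^0,r^1,\dots,r^k=r'$ such that each step raises one cutoff by one, and $\bar{\mathscr A}_{r^{j-1}}\cap\bar{\mathscr A}_{r^j}\neq\emptyset$ for $j=1,\dots,k$.*

We do not assume that the assignments supported by $r$ and $r'$ are Pareto comparable or arise from a common tie-breaker. One can therefore decide whether an integer clearing vector is minimal in $B$, or maximal, by testing at most $m$ neighbors.

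ADG's random-search algorithm starts at a clearing vector and only lowers cutoffs. By Corollary 1, every integer clearing vector below the starting point can be reached by unit decrements through clearing vectors. Match quality need not improve along the way.

The next two implications use more than connectedness.

**Corollary 2.** *Let $n_k$ be the number of $k$-dimensional unit cubes whose corners are all clearing. Then $n_0-n_1+n_2-\cdots=1$.*

**Corollary 3.** *For each $k\ge1$ there is a continuous map $X^k\to X$ that is symmetric in its arguments and sends $(x,\dots,x)$ to $x$.*

With strict priorities, the lattice operations provide such a rule of compromise. Corollary 3 shows that one exists without them. It is also equivalent to the contractibility of $X$, given connectedness: a connected compact polyhedron admits such maps for every $k$ only if it is contractible (Eckmann, 1954; Chichilnisky and Heal, 1983).

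## 5 Limits of the Structure

### 5.1 Cutoffs at a Subset of Schools

An analyst may observe the cutoffs of only some schools. What she can see is a projection of $B$.

**Proposition 3.**

1. *In every problem, deleting one coordinate from $B$ leaves a contractible set.*
2. *A set $Y\subseteq[1,\infty)^d$ is the projection of $B$ onto $d$ of the schools in some problem if and only if $Y$ is a nonempty connected finite union of integer boxes. The problem can be chosen with $d+4$ schools, two of which have constant coordinates on $B$. Deleting the other two additional coordinates then leaves $Y\times\{\text{a point}\}$.*

Connectedness is thus the only restriction on the cutoffs of a subset of schools, and two hidden schools suffice to produce loops and cavities. In the construction, a large tie at one school makes the two hidden cutoffs move in opposite directions. As they move, they release and recall students on a prescribed schedule, which steers the visible cutoffs through $Y$. The number of priority classes depends on $Y$.

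Proposition 3 also shows that some condition on the box is needed in Proposition 2. If $Y$ is U-shaped, then fixing one visible cutoff gives a box $I$ for which $B\cap I$ is disconnected.

### 5.2 Match Quality Optimal Lotteries

By Observation 1, the maximum of $\sum_{s,c}q(s,c)x_{sc}$ over $X$ is the match quality of ADG's optimal assignment. Let $X^*$ be the set of maximizers. With strict priorities in a marriage market, the optimal stable matchings form a sublattice (Mai and Vazirani, 2018). With ties, the optimal set inherits none of the topology of $X$.

**Proposition 4.** *For every nonempty compact polyhedron $\Delta$, there is a problem with $K=1$ and match qualities in $\{0,1,2\}$ such that $X^*$ is homeomorphic to $\Delta$.*

Every hole in $X^*$ can be filled within $X$, but only with lotteries of lower match quality.

## 6 Discussion

Coarse priorities remove the lattice, but the stable set as a whole remains topologically trivial. Complicated shapes appear when one ignores schools, fixes cutoffs, or optimizes.

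The proofs in Section 4 never use the strictness of preferences. Those results also hold when students may be indifferent, with $P_s$ read as strict preference.

Our results are structural. They give no polynomial-time algorithm for maximizing match quality, which remains NP-hard, and we do not bound the running time of the adjustment process. We have characterized the projections of $B$, but not the sets $B$ themselves. We also do not know whether $B$ can always be reduced to a point by elementary collapses of cubes, which would be a fully discrete form of Proposition 2.

## References

Abdulkadiroğlu, A., Y.-K. Che, and Y. Yasuda (2015): "Expanding 'Choice' in School Choice," *American Economic Journal: Microeconomics*, 7, 1–42.

Abdulkadiroğlu, A., U. Dur, and A. Grigoryan (2024): "School Assignment by Match Quality," Working Paper.

Arrow, K. J., H. D. Block, and L. Hurwicz (1959): "On the Stability of the Competitive Equilibrium, II," *Econometrica*, 27, 82–109.

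Ausubel, L. M. (2006): "An Efficient Dynamic Auction for Heterogeneous Commodities," *American Economic Review*, 96, 602–629.

Azevedo, E. M. and J. D. Leshno (2016): "A Supply and Demand Framework for Two-Sided Matching Markets," *Journal of Political Economy*, 124, 1235–1268.

Aziz, H. and B. Klaus (2019): "Random Matching under Priorities: Stability and No Envy Concepts," *Social Choice and Welfare*, 53, 213–259.

Blair, C. (1984): "Every Finite Distributive Lattice Is a Set of Stable Matchings," *Journal of Combinatorial Theory, Series A*, 37, 353–356.

Borsuk, K. (1967): *Theory of Retracts*, Warsaw: PWN.

Chen, J., S. Roy, and M. Sorge (2020): "Fractional Matchings under Preferences: Stability and Optimality," arXiv:2011.12259.

Chichilnisky, G. and G. Heal (1983): "Necessary and Sufficient Conditions for a Resolution of the Social Choice Paradox," *Journal of Economic Theory*, 31, 68–87.

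Demange, G., D. Gale, and M. Sotomayor (1986): "Multi-Item Auctions," *Journal of Political Economy*, 94, 863–872.

Eckmann, B. (1954): "Räume mit Mittelbildungen," *Commentarii Mathematici Helvetici*, 28, 329–340.

Erdil, A. and H. Ergin (2008): "What's the Matter with Tie-Breaking? Improving Efficiency in School Choice," *American Economic Review*, 98, 669–689.

Gowda, M. S. and R. Sznajder (1999): "Weak Univalence and Connectedness of Inverse Images of Continuous Functions," *Mathematics of Operations Research*, 24, 255–261.

Irving, R. W. and P. Leather (1986): "The Complexity of Counting Stable Marriages," *SIAM Journal on Computing*, 15, 655–667.

Kesten, O. and M. U. Ünver (2015): "A Theory of School-Choice Lotteries," *Theoretical Economics*, 10, 543–595.

Mai, T. and V. V. Vazirani (2018): "A Natural Generalization of Stable Matching Solved via New Insights into Ideal Cuts," arXiv:1802.06621.

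Manlove, D. F., R. W. Irving, K. Iwama, S. Miyazaki, and Y. Morita (2002): "Hard Variants of Stable Marriage," *Theoretical Computer Science*, 276, 261–279.

Mas-Colell, A. (1977): "On the Equilibrium Price Set of an Exchange Economy," *Journal of Mathematical Economics*, 4, 117–126.

Mishra, D. and D. Talman (2010): "Characterization of the Walrasian Equilibria of the Assignment Model," *Journal of Mathematical Economics*, 46, 6–20.

Neme, P. A. and J. Oviedo (2020): "On the Set of Many-to-One Strongly Stable Fractional Matchings," arXiv:1905.12500.

Roth, A. E., U. G. Rothblum, and J. H. Vande Vate (1993): "Stable Matchings, Optimal Assignments, and Linear Programming," *Mathematics of Operations Research*, 18, 803–828.

Sandholtz, W. and A. Tai (2026): "Continuity of Stable Marriage Correspondences," arXiv:2610.17460.

Smale, S. (1957): "A Vietoris Mapping Theorem for Homotopy," *Proceedings of the American Mathematical Society*, 8, 604–610.

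## A The Shortage Function

Add $\kappa(C)-|S|$ **dummy students**, who stand for empty seats. The admissible schools of a dummy at $r$ are those with $r_c=K+1$. For $D\subseteq C$, let $N_r(D)$ be the number of students, real or dummy, with an admissible school in $D$. The **shortage** of $D$ is the integer

$$\delta_r(D)=\kappa(D)-N_r(D).$$

A **cell** is a product in which each factor is a single integer or an open interval between consecutive integers. A **rounding** of $r$ replaces some, possibly none, of its coordinates by their floors or ceilings.

**Lemma 1.** *Let $r,r'\in[0,K+1]^C$ and $D\subseteq C$.*

- *(a) $r\in B$ if and only if $\delta_r\le0$ on all sets of schools.*
- *(b) $\delta_r$ is supermodular, and $\delta_r(\emptyset)=0$.*
- *(c) If $r'\le r$ on $D$ and $r'\ge r$ outside $D$, then $\delta_{r'}(D)\ge\delta_r(D)$.*
- *(d) $\delta_r$ depends only on the cell of $r$. If $r'$ is a rounding of $r$, then $\delta_{r'}\le\delta_r$.*
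- *(e) If $r_c=0$ and $c\notin D$, then $\delta_r(D\cup\{c\})=\delta_r(D)+\kappa_c$. If $r_c=K+1$ for some $c$, then $\delta_r(C)=0$.*

*Proof.* (a) Join each real or dummy student to every seat of each of her admissible schools. There are as many students as seats. Deleting the dummies from a perfect matching gives an element of $\bar{\mathscr A}_r$, and every element arises in this way. Now apply Hall's theorem to the seats. Seats of one school have the same neighbors, so it suffices to check unions of schools.

(b) $N_r$ is a coverage function and hence submodular, while $\kappa$ is additive.

(c) We show that every student counted in $N_{r'}(D)$ is counted in $N_r(D)$. For dummies this is immediate. Let $s$ be real, with $c\in C_s(r')\cap D$. Then $\rho_{sc}\le r'_c\le r_c$. Let $c^*$ be a school that $s$ likes best among those $c''\in D$ with $\rho_{sc''}\le r_{c''}$, and suppose $c'\,P_s\,c^*$.

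If $c'\in D$, then $\rho_{sc'}>r_{c'}$ by the choice of $c^*$. If $c'\notin D$, then $c'\,P_s\,c$ gives $\rho_{sc'}\ge r'_{c'}\ge r_{c'}$. Hence $c^*\in C_s(r)$.

(d) Admissibility is defined by weak inequalities between coordinates of $r$ and integers. Their truth is constant on a cell, and a true one stays true under rounding.

(e) If $r_c=0$, then $c$ is admissible for nobody. If some coordinate equals $K+1$, then every dummy has an admissible school. So does every real student $s$, namely a favorite school in the nonempty set $\{c':\rho_{sc'}\le r_{c'}\}$. Thus $N_r(C)=\kappa(C)$. □

## B Proofs of Main Results

We use two standard facts from topology.

**Fact 1** (Smale, 1957, together with Whitehead's theorem). *A continuous surjection between compact polyhedra whose fibers are all polytopes is a homotopy equivalence.*

**Fact 2** (Borsuk, 1967). *A contractible compact polyhedron is a retract of every metric space that contains it.*

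### B.1 Proof of Observation 1

The first claim restates the definition of ex ante stability.

For the second, consider the lotteries that are supported on admissible pairs and fill every school with $r_c<K+1$. They form a face of the polytope of all lotteries. That polytope has integral vertices by total unimodularity, so this face is $Q_r$.

The conditions defining the face split into two groups. The first says that $\rho_{sc}\le r_c$ whenever $x_{sc}>0$, and that $r_c=K+1$ whenever $c$ is not full. This is $\ell(x)\le r$. The second says that $\rho_{sc}\ge r_c$ whenever $s$ desires $c$. This is $r\le u(x)$. □

### B.2 Proof of Proposition 1

Suppose a point $r$ of the box is not clearing. By Lemma 1(a), $\delta_r(D)>0$ for some $D$. Let $r'$ be the corner that takes the lower endpoints on $D$ and the upper endpoints elsewhere. By Lemma 1(c), $\delta_{r'}(D)>0$, so $r'$ is not clearing.

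The remaining claims follow because $B$ is a union of integer boxes and a segment parallel to an axis is a box. □

### B.3 Proof of Proposition 2

**Step 1: Smoothing the shortage.** Let $(\theta_c)_{c\in C}$ be independent random variables with a smooth density whose support is a compact subset of $(0,1/4)$. For $t\in[0,K+1]^C$, let $\hat t_c$ be the integer nearest to $t_c$ if that integer is within distance $\theta_c$, and let $\hat t_c=t_c$ otherwise. Define

$$f_D(t)=\mathbb E\,\delta_{\hat t}(D).$$

For an integer $k$, the probability that $\hat t_c=k$ is $\Pr(\theta_c\ge|t_c-k|)$. It equals one near $t_c=k$ and is smooth in $t_c$. The probability that $\hat t_c\in(k,k+1)$ is likewise smooth in $t_c$, since it vanishes near both endpoints. By independence and Lemma 1(d), $f_D$ is smooth.

For fixed $\theta$, the map $t_c\mapsto\hat t_c$ is nondecreasing and fixes the integers. By Lemma 1(c), $f_D$ is therefore nonincreasing in $t_c$ for $c\in D$ and nondecreasing in $t_c$ for $c\notin D$. It is also supermodular in $D$. Since $\hat t$ is a rounding of $t$, Lemma 1(a) and (d) give

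$$t\in B\ \Longrightarrow\ f_D(t)\le0\ \text{ for all }D.\tag{1}$$

Let $\nu$ apply to each coordinate the continuous function that sends $[k-\frac14,k+\frac14]$ to $k$, for every integer $k$, and is linear in between. It maps every integer box into itself. We claim that

$$f_D(t)<1\ \text{ for all }D\ \Longrightarrow\ \nu(t)\in B.\tag{2}$$

Let $t^*$ be obtained from $t$ by moving every coordinate within $1/4$ of an integer to that integer. Then $t^*$ is a rounding of every realization of $\hat t$, and it lies in the same cell as $\nu(t)$. Hence $\delta_{\nu(t)}(D)\le f_D(t)<1$. Shortages are integers, so (2) follows from Lemma 1(a).

**Step 2: The adjustment process.** Let $\varepsilon=1/(8m(K+1))$, and define

$$F_D(t)=f_D(t)-\varepsilon\sum_{c\in D}t_c+\varepsilon\sum_{c\notin D}t_c,\qquad V(t)=\max_{D\subseteq C}F_D(t).$$

Then $|F_D-f_D|\le1/8$. Moreover,

$$\frac{\partial F_D}{\partial t_c}\le-\varepsilon\ \text{ for }c\in D,\qquad\frac{\partial F_D}{\partial t_c}\ge\varepsilon\ \text{ for }c\notin D.\tag{3}$$

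Call $D$ **critical** at $t$ if $F_D(t)=V(t)$. Since $F_D(t)$ is supermodular in $D$, unions and intersections of critical sets are critical. Let

$$\sigma_c(t)=\max_{D\ni c}F_D(t)-\max_{D\not\ni c}F_D(t).$$

Thus $\sigma_c>0$ exactly when $c$ belongs to every critical set, and $\sigma_c<0$ exactly when it belongs to none. Define a vector field on $I$ by

$$v_c(t)=(p'_c-t_c)\max\{\sigma_c(t),0\}-(t_c-p_c)\max\{-\sigma_c(t),0\}.$$

The field is Lipschitz. It satisfies $v_c\ge0$ where $t_c=p_c$ and $v_c\le0$ where $t_c=p'_c$. Hence $\dot t=v(t)$ defines maps $\Phi_\tau:I\to I$ for $\tau\ge0$ that are jointly continuous in $(\tau,t)$, with $\Phi_0$ the identity.

If $D$ is critical at $t$, then $v_c(t)\ge0$ for $c\in D$ and $v_c(t)\le0$ for $c\notin D$. By (3), $\nabla F_D(t)\cdot v(t)\le-\varepsilon\|v(t)\|_1$. The right derivative of $V$ along a trajectory is the maximum of these derivatives over the critical sets. Therefore

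$$\frac{d^+}{d\tau}V(\Phi_\tau(t))\le-\varepsilon\,\|v(\Phi_\tau(t))\|_1.\tag{4}$$

In particular, $V$ never increases along a trajectory.

**Step 3: The process does not stop while $V\ge1/2$.** Suppose that $t\in I$, $V(t)\ge1/2$, and $v(t)=0$. Every critical set $D$ then has $f_D(t)\ge3/8>0$.

Let $U=\{c:\sigma_c(t)>0\}$ and $W=\{c:\sigma_c(t)\ge0\}$. These are the intersection and the union of all critical sets, so both are critical. Since $v(t)=0$, we have $t=p'$ on $U$ and $t=p$ outside $W$. We treat the three hypotheses in turn.

*Case 1: $I=[0,K+1]^C$.* Suppose $t_c=0$ for some $c$. By Lemma 1(e), $F_{D\cup\{c\}}(t)-F_D(t)=\kappa_c>0$ for every $D\not\ni c$. Then $c\in U$ and so $t_c=K+1$, which is absurd. Hence no coordinate of $t$ is zero, and $W=C$.

Since $f_U(t)>0$, the set $U$ is nonempty, so some coordinate of $t$ equals $K+1$. Lemma 1(e) now gives $f_C(t)=0$. This is impossible, because $C=W$ is critical.

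*Case 2: $p'\in B$.* We have $t=p'$ on $U$ and $t\le p'$ outside $U$. Monotonicity and (1) give $f_U(t)\le f_U(p')\le0$, a contradiction.

*Case 3: $p\in B$.* We have $t\ge p$ on $W$ and $t=p$ outside $W$. Monotonicity and (1) give $f_W(t)\le f_W(p)\le0$, a contradiction.

**Step 4: Contracting the clearing vectors.** By Step 3, $\|v\|_1$ is bounded away from zero on the compact set $\{t\in I:V(t)\ge1/2\}$. Since $V$ is bounded, (4) yields a time $T$ with $V(\Phi_T(t))\le1/2$ for all $t\in I$.

Whenever $t\in I$ and $V(t)\le1/2$, every $f_D(t)$ is at most $5/8$, so $\nu(t)\in B\cap I$ by (2). Thus $\nu\circ\Phi_T$ maps all of $I$ into $B\cap I$. In particular, $B\cap I$ is nonempty.

We now join three homotopies of maps from $B\cap I$ to itself.

1. The straight-line homotopy joins the identity to $\nu$. It stays in $B\cap I$, because this set is a union of integer boxes and $\nu$ preserves each of them.
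2. The maps $\nu\circ\Phi_\tau$, for $0\le\tau\le T$, join $\nu$ to $\nu\circ\Phi_T$. They take values in $B\cap I$, because $V\le1/8$ on $B\cap I$ by (1) and $V$ never increases along a trajectory.
3. The maps $t\mapsto\nu(\Phi_T((1-\lambda)t+\lambda p))$, for $0\le\lambda\le1$, join $\nu\circ\Phi_T$ to a constant. They take values in $B\cap I$, because $I$ is convex.

Hence $B\cap I$ is contractible.

**Step 5: Lotteries.** Let $Z=\{(x,r):r\in I,\ x\in Q_r\}$. By Observation 1, $Z$ is the union, over the integer boxes $J\subseteq I$, of the sets $\big(\bigcap_{r\in J}Q_r\big)\times J$. There are only finitely many distinct sets $Q_r$, so $Z$ is a compact polyhedron.

The projection of $Z$ onto $B\cap I$ has fibers $Q_r$. Its projection onto $\bigcup_{r\in I}Q_r$ has fibers $[\ell(x),u(x)]\cap I$. By Fact 1, both projections are homotopy equivalences. Hence $\bigcup_{r\in I}Q_r$ is contractible. □

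### B.4 Proofs of Corollaries 1–3

*Corollary 1.* Suppose $r\ne r'$. By Proposition 2, $B\cap[r,r']$ is a connected union of unit cubes with more than one point. It therefore contains an edge with endpoint $r$. Since $r$ is the lowest corner of the box, the other endpoint $r^1$ is obtained by raising one coordinate by one.

The midpoint of this edge lies in $[\ell(\mu),u(\mu)]$ for some stable $\mu$. That box has integer corners, so it contains the whole edge. Thus $\mu\in\bar{\mathscr A}_r\cap\bar{\mathscr A}_{r^1}$. Repeat the argument with $r^1$ in place of $r$. □

*Corollary 2.* By Proposition 1, the alternating sum is the Euler characteristic of $B$. This equals one because $B$ is contractible. □

*Corollary 3.* By Proposition 2 and Fact 2, there is a continuous map from the set of all lotteries onto $X$ that fixes every point of $X$. Apply it to the average of the $k$ arguments. □

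### B.5 Proof of Proposition 3

By Proposition 1, the map that deletes one coordinate has closed intervals as its fibers on $B$. Part 1 follows from Fact 1 and Proposition 2.

In part 2, necessity follows from Observation 1 and Proposition 2. For sufficiency, let $Y$ be a nonempty connected finite union of integer boxes.

**Step 1: A schedule.** A **configuration** is a list of $d$ multisets of positive integers, each with at least two elements. Its box has, as its $i$-th side, the interval from the smallest to the second smallest element of the $i$-th multiset. We construct configurations $\Gamma_0,\dots,\Gamma_H$, with $H\ge1$, whose boxes have union $Y$. Each is obtained from the previous one by inserting or deleting one element.

Since $Y$ is connected, we can list its boxes so that consecutive ones intersect, with repetitions allowed and at least two entries. Represent each listed box by the configuration whose $i$-th multiset consists of the two endpoints of its $i$-th side.

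Consecutive boxes $J$ and $J'$ share an integer point $y$. If the $i$-th side of $J$ is $[\alpha,\beta]$, change the $i$-th multiset as follows:

$$\{\alpha,\beta\}\to\{\alpha,y_i,\beta\}\to\{\alpha,y_i\}\to\{\alpha,y_i,y_i\}\to\{y_i,y_i\}.$$

Doing this for each $i$ shrinks the box from $J$ to $\{y\}$ without leaving $J$. The reverse of the same procedure for $J'$ expands $\{y\}$ to $J'$ without leaving $J'$. Concatenating these sequences gives the schedule.

Treat each element of $\Gamma_0$, and each inserted element, as a separate **token**. A token is inserted at most once and deleted at most once.

**Step 2: The problem.** Schools $c_1,\dots,c_d$ have one seat each. Schools $a$, $b$, and $h$ have $H$ seats each. School $o$ is an outside option. We give each student's preferences down to $o$; the remaining schools follow in any order.

- There are $H$ students with list $(h,a,o)$ and $H$ students with list $(h,b,o)$.
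- Each token is a student. A token of the $i$-th multiset lists $a$ if it is inserted at some step, then $b$ if it is deleted at some step, then $c_i$, and then $o$. Its priority at $c_i$ is its value.
- If step $j$ inserts a token, call that token $s_j$, and add a new student $s'_j$ with list $(b,o)$.
- If step $j$ deletes a token, call that token $s'_j$, and add a new student $s_j$ with list $(a,o)$.

Student $s_j$ has priority $H+2-j$ at $a$, and student $s'_j$ has priority $j+1$ at $b$. All other priorities equal $1$. Let $K$ be the largest priority used.

**Step 3: The stable assignments.** School $o$ is never full, so no stable assignment places a student below $o$.

In a stable assignment, $h$ admits $H$ of the $2H$ students who rank it first. Suppose that $j$ of those it rejects list $a$ next, so that $H-j$ list $b$ next.

The students $s_1,\dots,s_H$ rank $a$ first. Stability forces $a$ to admit the $j$ students coming from $h$, together with $s_{j+1},\dots,s_H$. It rejects $s_1,\dots,s_j$.

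School $b$ admits the $H-j$ students coming from $h$ and has $j$ seats left. For $k\le j$, student $s'_k$ either ranks $b$ first or is a token inserted before step $k$. In the second case she has been rejected by $a$. Stability therefore forces $b$ to admit exactly $s'_1,\dots,s'_j$ to the remaining seats.

The tokens admitted to neither $a$ nor $b$ are those that are present after step $j$, that is, the tokens of $\Gamma_j$. School $c_i$ admits a token of smallest value in the $i$-th multiset of $\Gamma_j$. All remaining students attend $o$.

Conversely, every assignment of this form is stable, and one exists for each $j\in\{0,\dots,H\}$.

For such an assignment $\mu$, the numbers $\ell_{c_i}(\mu)$ and $u_{c_i}(\mu)$ are the smallest and second smallest elements of the $i$-th multiset of $\Gamma_j$. Moreover, $\ell_h(\mu)=u_h(\mu)=1$ and $\ell_o(\mu)=u_o(\mu)=K+1$. By Observation 1, deleting the coordinates $a$ and $b$ from $B$ leaves $Y\times\{(1,K+1)\}$. □

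### B.6 Proof of Proposition 4

Triangulate $\Delta$, and number its nonempty faces $1,\dots,N$. Write $i\sim j$ if neither of the faces $i$ and $j$ contains the other. The set

$$\Delta'=\Big\{y\in\mathbb R_+^N:\ \sum_jy_j=1,\ \ y_iy_j=0\text{ whenever }i\sim j\Big\}$$

is the barycentric subdivision of the triangulation, so it is homeomorphic to $\Delta$.

Let $K=1$. Create schools $z$, $e_1,\dots,e_N$, and $c_1,\dots,c_N$ with one seat each, and an outside option $o$. For each $j$, create two students:

- $s_j$ lists $e_j$, then the schools $c_i$ with $i\sim j$ in any order, then $z$, and then $o$.
- $s'_j$ lists $e_j$, then $c_j$, and then $o$.

Set $q(s_j,z)=2$ and $q(s_j,e_j)=q(s'_j,e_j)=q(s'_j,c_j)=1$. All other match qualities are zero.

For a lottery $x$, let $y_j=x_{s_jz}$. Its match quality is at most $2N+\sum_jy_j\le2N+1$. The value $2N+1$ is attained exactly when $\sum_jy_j=1$, each $s_j$ is supported on $\{e_j,z\}$, and each $s'_j$ is supported on $\{e_j,c_j\}$.

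Suppose $x$ attains this value and is ex ante stable. If $y_j=0$, then $s_j$ fills $e_j$. If $y_j>0$, then $s_j$ desires $e_j$, so $e_j$ is full. In both cases

$$x_{s_je_j}=1-y_j,\qquad x_{s_jz}=y_j,\qquad x_{s'_je_j}=y_j,\qquad x_{s'_jc_j}=1-y_j.\tag{5}$$

Conversely, every probability vector $y$ defines through (5) a lottery of match quality $2N+1$. In this lottery each $e_j$ is full, and $c_i$ is full if and only if $y_i=0$. Apart from the schools $e_j$, the only desired schools are the $c_i$ with $i\sim j$ and $y_j>0$ for some $j$.

Since $K=1$, ex ante stability requires only that desired schools be full. The lottery (5) is therefore ex ante stable if and only if $y\in\Delta'$. As $\Delta'$ is nonempty, the optimal value is $2N+1$, and (5) is a homeomorphism from $\Delta'$ onto $X^*$. □

## C Example

**Example 1.** *Let $K=1$, and let schools $h$, $a$, and $b$ have one seat each. Student $s_1$ ranks the schools in the order $h,a,b$. Student $s_2$ ranks them in the order $h,b,a$.*

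*There are two stable assignments. In each, one student attends $h$ and the other attends her second choice. Every clearing vector has $r_h=1$, and in the coordinates $(r_a,r_b)$,*

$$B=\big(\{2\}\times[1,2]\big)\cup\big([1,2]\times\{2\}\big).$$

*The cutoff profiles of the two assignments are $(2,1)$ and $(1,2)$. Their average is not clearing, and they have no common lower bound in $B$. So $B$ is neither convex nor a lattice.*

*The two profiles are joined through $(2,2)$. This vector is not the cutoff profile of any stable assignment, but $\bar{\mathscr A}_{(2,2)}$ contains both assignments. The structure in Proposition 2 thus belongs to ADG's sets $\bar{\mathscr A}_r$, and it is lost if one keeps only the exact cutoff profiles. Here $n_0=3$ and $n_1=2$, in agreement with Corollary 2.*
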